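\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\vspace{0.15in}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Limit laws for records from arbitrary partial comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of records among independent and identically distributed (i.i.d.) continuous random variables when each index is compared with an arbitrary finite set of other indices. Moving window records, records in rooted trees and local maxima on graphs are special cases. Our main result is that, for norming constants tending to infinity and under a uniform asymptotic negligibility condition, the possible limit laws are exactly the self-decomposable laws without positive jumps. The L\'evy measure is computed from the comparison sets.

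When the variance tends to infinity, we show that an explicit Lindeberg condition is equivalent to asymptotic normality together with negligibility. We also bound the Wasserstein distance to the normal law, with an absolute constant, for every choice of comparison sets with nonzero variance.

\vspace{0.1in} \noindent \textbf{Key words:} Records, partial comparisons, local maxima, self-decomposable laws, Lindeberg--Feller theorem.

\vspace{0.1in} \noindent \textbf{AMS Subject Classification:} Primary: 60F05, 60G70; Secondary: 60C05, 60E07.
\end{abstract}

\section{Introduction}\label{intro}
The record events of an i.i.d.\ continuous sequence are independent, and so the number of records obeys the classical limit theorems for sums (R\'enyi (1962)). Ganesan (2018) considered records from partial comparisons, in which an observation only has to exceed those in a prescribed comparison set. He proved that independence and the strong law persist if the comparison sets are compatible, meaning that they are nested and that each contains the previously tested index.

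Without compatibility, record events may be correlated with either sign, and limit theorems have been obtained one family at a time. If the comparison sets are neighbourhoods in a graph, then records are local maxima. For regular graphs, Baldi, Rinott and Stein (1989) proved a normal approximation with Kolmogorov error~\(O(\sigma^{-1/2}),\) where~\(\sigma^2\) is the variance. Chen and Shao (2004) obtained the error~\(O(d^2n/\sigma^3)\) for degree~\(d\) and~\(n\) vertices (see also Dembo and Rinott (1996)). If each vertex of a rooted tree is compared with its ancestors, then the number of records is distributed as the number of random cuts needed to destroy the tree (Janson (2006)). For complete binary trees and for split trees the limits are non-normal and infinitely divisible, with a norming different from~\(\sigma\) (Janson (2004), Holmgren (2011)).

Here we treat the central limit problem for \emph{arbitrary} comparison sets. Under a negligibility condition, of the kind also needed for sums of independent variables, we determine all the limit laws (Theorem~\ref{thm_lim}). We then give analogues of the Lindeberg--Feller theorem (Theorem~\ref{thm_lf}) and of the Lyapunov bound (Theorem~\ref{thm_rate}).

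\subsection*{Limit laws}
Let~\(\{X_j\}_{j \geq 1}\) be i.i.d.\ with a continuous distribution function~\(F.\) A \emph{scheme} is a finite set~\(B\) of positive integers together with a finite comparison set~\({\cal C}(i) \subset \mathbb{N}\setminus\{i\}\) for each~\(i \in B.\) It is \emph{ordered} if~\({\cal C}(i) \subseteq \{1,\ldots,i-1\}\) for all~\(i \in B.\) The record event at~\(i\) is
\[A_i := \{X_i > X_j \text{ for all } j \in {\cal C}(i)\}.\]
Put~\(S_i := {\cal C}(i) \cup \{i\},\) \(c_i := \#S_i\) and~\(p_i := \Prob(A_i) = 1/c_i.\) For~\(D \subseteq B\) let
\[R(D) := \sum_{i \in D} \ind(A_i), \qquad \mu(D) := \sum_{i \in D}p_i, \qquad \sigma^2(D) := \operatorname{var} R(D),\]
and write~\(R,\mu,\sigma\) when~\(D = B.\) The overlap of the comparison sets is measured by
\[J(i,k) := \frac{\#(S_i \cap S_k)}{\#(S_i \cup S_k)} \quad\text{and}\quad V(D) := \sum_{i,k \in D} p_ip_kJ(i,k).\]
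We see in Section~\ref{pf_rate} that
\begin{equation}\label{var_v}
|\sigma^2(D) - V(D)| \leq \mu(D) \quad\text{and}\quad V(D) \leq \mu^2(D).
\end{equation}

Limits are taken along a sequence of schemes indexed by~\(n \to \infty,\) and we suppress~\(n\) from the notation. Given norming constants~\(s \to \infty,\) we say that \emph{negligibility holds at scale}~\(s\) if
\begin{equation}\label{neg}
\max\{\sigma(D) : D \subseteq B,\ \mu(D) \leq s\} = o(s).
\end{equation}
In words, a group of indices that produces at most~\(s\) records on average does not by itself fluctuate on the scale~\(s.\) By~(\ref{var_v}), we get the same condition if we replace~\(\sigma(D)\) by~\(\sqrt{V(D)}.\)

The \emph{load} of the variable~\(X_j\) is the function
\begin{equation}\label{load}
g_j(t) := \sum_{i \in B:\ j \in S_i} \frac{e^{-c_it}}{c_i}, \qquad t \geq 0.
\end{equation}
Roughly, it is the expected number of records that~\(X_j\) prevents when~\(F(X_j) = e^{-t}.\) For~\(x>0\) let
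\[\Psi(x) := \sum_j \operatorname{Leb}\{t > 0 : g_j(t) > xs\}.\]

Finally, let~\({\cal L}^-\) be the class of infinitely divisible laws, with any shift and any Gaussian part, whose L\'evy measure has the form
\begin{equation}\label{class_l}
\nu(dx) = \frac{k(|x|)}{|x|}\ind(x<0)\,dx, \qquad k \geq 0 \text{ nonincreasing}.
\end{equation}
These are precisely the self-decomposable laws without positive jumps (Sato (1999), Corollary~15.11). Our main result is the following.

\begin{Theorem}\label{thm_lim}
\((a)\) Suppose that~\(s \to \infty,\) that~(\ref{neg}) holds and that~\((R-b)/s\) converges in distribution to~\(Z\) for some centering constants~\(b.\) Then the law of~\(Z\) belongs to~\({\cal L}^-\) and its L\'evy measure satisfies
\begin{equation}\label{levy}
\nu((-\infty,-x)) = \lim_{n \to \infty} \Psi(x) \quad\text{for all } x>0.
\end{equation}
\((b)\) Every law in~\({\cal L}^-\) arises in this way from a sequence of ordered schemes.
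\end{Theorem}
Thus spectrally negative stable laws and reflected Dickman laws occur under~(\ref{neg}), whereas Poisson laws and their reflections do not. Some condition like~(\ref{neg}) is needed: if~\(B = \{2,\ldots,n\}\) and~\({\cal C}(i) = \{1\},\) then~\(R/n\) has a uniform limit, which is not infinitely divisible.

\subsection*{Normal approximation}
For the norming~\(s = \sigma\) we have a necessary and sufficient condition. Let~\(W := (R-\mu)/\sigma.\)

\begin{Theorem}\label{thm_lf}
Suppose~\(\sigma \to \infty.\) The following are equivalent.\\
\((i)\) For every~\(\epsilon>0,\)
\begin{equation}\label{lind}
\frac{1}{\sigma^2}\sum_j \int_0^\infty g_j^2(t)\,\ind(g_j(t) > \epsilon\sigma)\,dt \longrightarrow 0.
\end{equation}
\((ii)\) \(W\) converges in distribution to~\(N(0,1)\) and~(\ref{neg}) holds with~\(s=\sigma.\)\\
\((iii)\) For every sequence of subsets~\(D \subseteq B\) with~\(\liminf \sigma(D)/\sigma>0,\) the variable~\((R(D)-\mu(D))/\sigma(D)\) converges in distribution to~\(N(0,1).\)

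Negligibility cannot be omitted from~\((ii)\): there are ordered schemes with~\(\sigma \to \infty\) for which~\(W\) converges to~\(N(0,1)\) and~\((i)\) fails.
\end{Theorem}

For the rate of convergence, let~\(d_W\) be the supremum of~\(|\E h(W) - \E h(N)|\) over all~\(1\)-Lipschitz functions~\(h,\) where~\(N\) is standard normal.

\begin{Theorem}\label{thm_rate}
There is an absolute constant~\(C\) such that every scheme with~\(\sigma>0\) satisfies
\begin{equation}\label{rate}
d_W \leq \frac{C}{\sigma} + \frac{C}{\sigma^3}\sum_j \int_0^\infty (g_j(t)-1)_+^3\,dt.
\end{equation}
\end{Theorem}
Since~\(R\) is integer valued, the order~\(1/\sigma\) cannot be improved. For local maxima on a regular graph we have~\(g_j \leq 1,\) so~\(d_W \leq C/\sigma,\) which implies the bound of Baldi, Rinott and Stein (1989). We do not prove~(\ref{rate}) for the Kolmogorov distance. For ordered schemes we get the following consequence.

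\begin{Corollary}\label{cor}
Every ordered scheme with nonempty comparison sets has~\(\sigma^2 \geq \mu/16.\) Suppose in addition that, for some~\(M \geq 1\) and all~\(j\) and~\(m,\) at most~\(Mm\) indices~\(i \in B\) satisfy~\(j \in S_i\) and~\(c_i \leq m.\) Then~\(d_W \leq CM^2/\sqrt{\mu}\) for an absolute constant~\(C.\)
\end{Corollary}
The counting hypothesis holds with~\(M=1\) for compatible comparison sets. It also holds with~\(M=1\) for windows~\({\cal C}(i) = \{i-w_i,\ldots,i-1\},\) whatever the lengths~\(1 \leq w_i<i.\)

Our proofs reveal the observations from the largest to the smallest and follow the conditional expectation of~\(R.\) Kawarabayashi et al.\ (2019) used this order of exposure, with a different martingale, to prove a tail bound for local maxima. The view of large fluctuations as the effect of a few heavily loaded variables goes back, for trees, to Janson (2004). We also borrow the passage from a concentrated compensator to an infinitely divisible limit (Brown and Eagleson (1971)) and the use of covariance identities in Stein's method (Chatterjee (2008), Peccati et al.\ (2010)). The new work lies in estimates that hold for all schemes, including those with~\(\sigma^2\) much smaller than~\(\mu,\) and in a pruning argument for general normings.

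The theorems are proved in reverse order. Section~\ref{pf_rate} contains the basic estimates and the proofs of Theorem~\ref{thm_rate} and Corollary~\ref{cor}. Theorem~\ref{thm_lf} is proved in Section~\ref{pf_lf} and Theorem~\ref{thm_lim} in Section~\ref{pf_lim}.

\section{Proof of Theorem~\ref{thm_rate} and Corollary~\ref{cor}}\label{pf_rate}
We begin with notation and four lemmas that are used in the rest of the paper. We write~\(x \lesssim y\) if~\(x \leq Cy\) for an absolute constant~\(C.\)

The variables~\(T_j := -\log F(X_j)\) are standard exponentials. For~\(j \in S := \bigcup_i S_i,\) realize~\(T_j\) as the first \emph{ring} of a rate one Poisson clock~\(\Pi_j.\) The clocks are independent and generate a filtration~\(\{{\cal F}_t\}.\) An index~\(i \in B\) is \emph{alive} at time~\(t\) if no clock in~\(S_i\) has rung by then. Thus~\(A_i\) occurs if and only if clock~\(i\) rings while~\(i\) is alive. Let~\(B_t\) be the set of alive indices and let~\(a_j(t) := \ind(j \in B_t).\)

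For~\(D \subseteq B\) and~\(j \in S\) put~\(D[j] := \{i \in D : j \in S_i\}\) and
\[G_j(D) := \mu(D[j]), \quad \Delta_j(D) := \ind(j \in D) - G_j(D), \quad Y_j(D) := \ind(j \in D) + G_j(D).\]
These are additive in~\(D\) and satisfy
\begin{equation}\label{basic}
|\Delta_j| \leq Y_j \leq 2+|\Delta_j| \quad\text{and}\quad 0 \leq \Delta_j+G_j \leq 1.
\end{equation}
We write~\(G_j(t) := G_j(B_t)\) and~\(G_j^D(t) := G_j(D \cap B_t),\) and similarly for~\(\Delta\) and~\(Y.\) Then~\(\E G_j(t) = g_j(t).\) We also set
\[y_{ij} := Y_j(\{i\}) = \ind(j=i)+p_i\ind(j \in S_i), \quad\text{so that}\quad \sum_j y_{ij} = 2.\]
For a family of processes~\(\phi = \{\phi_j(t)\}\) define
\[\av{\phi} := \E \sum_{j \in S} \int_0^\infty \phi_j(t)\,dt.\]
With~\(u_{ik} := \#(S_i \cup S_k)\) we have~\(\E a_i(t)a_k(t) = e^{-u_{ik}t},\) and so
\begin{equation}\label{moments}
\av{G^D} = \mu(D), \qquad \av{Y^D} = 2\mu(D), \qquad \av{(G^D)^2} = V(D).
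\end{equation}

For a square integrable functional~\(U\) of the clocks, let~\(\partial_jU(t)\) be the jump of the martingale~\(\E(U|{\cal F}_t)\) caused by a ring of~\(j\) at time~\(t.\) Then~\(U - \E U = \sum_j\int \partial_jU\,(d\Pi_j - dt),\) and the It\^o isometry gives
\begin{equation}\label{iso}
\cov(U,U') = \av{\partial U\,\partial U'}.
\end{equation}
Given~\({\cal F}_t\) with~\(B_t = D,\) the number of future records is distributed as~\(R(D).\) A ring of~\(j\) produces~\(\ind(j \in D)\) records and changes~\(D\) to~\(D \setminus D[j].\) Hence~\(\partial R(D) = \Delta^D\) and
\begin{equation}\label{var_mart}
\sigma^2(D) = \av{(\Delta^D)^2}.
\end{equation}
Likewise, the covariance of~\(\ind(A_i)\) and~\(\ind(A_k)\) is
\begin{equation}\label{cov}
\gamma_{ik} = p_ip_kJ(i,k) + \frac{\ind(i=k) - p_k\ind(i \in S_k) - p_i\ind(k \in S_i)}{u_{ik}}.
\end{equation}
Summing over~\(i,k \in D\) and using~\(u_{ik} \geq \max(c_i,c_k)\) and~\(J \leq 1\) proves~(\ref{var_v}).

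The first lemma compares~\(G\) with its mean. Let~\(\xi\) be a standard exponential variable and let~\(\ell_j(x)\) be the sum of~\(p_i\) over those~\(i \in B[j]\) with~\(c_i \leq x.\) By~(\ref{load}),
\begin{equation}\label{ell}
\ell_j(x/t) \leq e^xg_j(t).
\end{equation}

\begin{Lemma}\label{lem_load}
If~\(\chi\) is convex and nondecreasing on~\([0,\infty)\) with~\(\chi(0)=0,\) then
\begin{equation}\label{sandwich}
\E\chi(G_j(t)) \leq \E\chi(\ell_j(\xi/t)) \quad\text{and}\quad \av{\chi(g)} \leq \av{\chi(G)} \leq \av{\chi(eg)}.
\end{equation}
In particular,~\(\av{(g-1)_+^2} \leq \av{(G-1)_+^2} \leq \sigma^2.\)
\end{Lemma}
\emph{Proof of Lemma~\ref{lem_load}}: Among sums of random variables with given marginals, the expectation of~\(\chi\) is largest when all the terms are nondecreasing functions of a single random variable (Meilijson and N\'adas (1979)). Since~\(a_i(t)\) has the law of~\(\ind(\xi \geq c_it),\) this gives the first inequality. Next,
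\begin{equation}\label{scale}
\int_0^\infty \chi(\ell_j(\xi/t))\,dt = \xi\int_0^\infty \chi(\ell_j(1/t))\,dt \leq \xi\int_0^\infty \chi(eg_j(t))\,dt,
\end{equation}
which gives the upper bound on~\(\av{\chi(G)}.\) The lower bound is Jensen's inequality. The last claim follows from~\((G-1)_+ \leq |\Delta|\) and~(\ref{var_mart}).\qed

The variance may be far smaller than the mean; it vanishes, for instance, for local maxima on a union of disjoint cliques. The next lemma shows that it controls the departure from such a structure. Write~\(i \sim k\) if~\(i,k \in B,\) \(i \in S_k\) and~\(k \in S_i.\) Write~\(i \approx k\) if moreover~\(c_i/2 \leq c_k \leq 2c_i.\) Let~\(d_{ik}\) be the size of the symmetric difference of~\(S_i\) and~\(S_k.\) Sums over pairs are over ordered pairs in~\(B.\)

\begin{Lemma}\label{lem_var}
We have
\begin{equation}\label{sig1}
\Sigma_1 := \sum_{i \in B}\ \sum_{j \in S_i,\, j \not\sim i} p_i^2 \leq 8\sigma^2
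\end{equation}
and
\begin{equation}\label{defect}
\sum_{i \in B}\ \sum_{j \in S_i,\, j \not\approx i} p_i^2 + \sum_{i \not\approx k} p_ip_kJ(i,k) + \sum_{i \approx k} p_i^3d_{ik} \lesssim \sigma^2.
\end{equation}
\end{Lemma}
\emph{Proof of Lemma~\ref{lem_var}}: We project~\(R\) on antisymmetric second order terms of the Hoeffding (1948) decomposition. Fix~\(i \in B\) and~\(j \in S_i\) with~\(j \not\sim i,\) and let~\(d = c_i-1 \geq 1.\) On~\([0,1]^2\) define
\[h(x,y) = \tfrac12\operatorname{sign}(x-y)\max(x,y)^{d-1}, \quad h_1(x) = \int_0^1 h(x,y)\,dy = \frac{(d+1)x^d-1}{2d}.\]
With the uniform variables~\(U_l = F(X_l),\) put~\(\psi_{ij} = h(U_i,U_j) - h_1(U_i) + h_1(U_j).\) This variable is antisymmetric in~\((U_i,U_j)\) and has mean zero given either of them. Also
\[\E\psi_{ij}^2 = \frac{1}{4d} - \frac{2}{4(2d+1)} = \frac{1}{4d(2d+1)} \geq \frac{p_i^2}{8}.\]
Each unordered pair~\(\{i,j\}\) is used at most once, so the~\(\psi_{ij}\) are orthogonal.

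For~\(k \neq i,\) the event~\(A_k\) either is symmetric in~\((U_i,U_j)\) or does not involve one of them; for~\(k=j\) this is because~\(j \not\sim i.\) Hence~\(\E\ind(A_k)\psi_{ij} = 0.\) The conditional probability of~\(A_i\) given~\((U_i,U_j) = (x,y)\) is~\(\ind(x>y)x^{d-1},\) whose antisymmetric part is~\(h.\) Therefore~\(\E R\psi_{ij} = \E\psi_{ij}^2,\) and Bessel's inequality gives~(\ref{sig1}).

Now put
\[\Sigma_2 := \frac12\sum_{i \sim k}(p_i-p_k)^2 \quad\text{and}\quad \Sigma_3 := \sum_{i \not\sim k} p_ip_kJ(i,k).\]
If~\(i \sim k\) and~\(i \neq k,\) then~\(A_i\) and~\(A_k\) are disjoint. Since~\(\mu = \Sigma_1 + \sum_{i \sim k}p_i^2,\) it follows that~\(\sum_{i \sim k}\gamma_{ik} = \mu - \sum_{i \sim k}p_ip_k = \Sigma_1+\Sigma_2.\) By~(\ref{cov}),~\(\sum_{i \not\sim k}\gamma_{ik} \geq \Sigma_3 - 2\Sigma_1.\) Thus
\[\Sigma_1+\Sigma_2+\Sigma_3 \leq \sigma^2+2\Sigma_1 \leq 17\sigma^2.\]
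If~\(i \sim k\) but~\(i \not\approx k,\) then~\(\max(p_i,p_k) \leq 2|p_i-p_k|.\) So the first two sums in~(\ref{defect}) are at most~\(\Sigma_1+8\Sigma_2\) and~\(\Sigma_3+8\Sigma_2,\) respectively.

By symmetry, the third sum is at most~\(9\sum p_k^3,\) taken over triples~\((i,k,l)\) with~\(i \approx k\) and~\(l \in S_k \setminus S_i.\) Given~\(k,\) there are at most~\(c_k\) choices of~\(i.\) Hence the triples with~\(l \not\approx k\) contribute to~\(\sum p_k^3\) at most the first sum in~(\ref{defect}). If~\(l \approx k,\) then~\(i \not\sim l,\) \(k \in S_i \cap S_l\) and~\(p_k^3 \leq 16p_ip_l/u_{il}.\) These triples contribute at most~\(16\Sigma_3.\)\qed

\begin{Lemma}\label{lem_cancel}
We have
\[\sum_{i \in B}\sum_j y_{ij}\int_0^\infty (1+c_it)\,\E\big(a_i(t)|\Delta_j(t)|\big)\,dt \lesssim \sigma^2.\]
\end{Lemma}
\emph{Proof of Lemma~\ref{lem_cancel}}: Fix~\(i \in B.\) Write~\(\Delta_j = (a_j-1)+(1-G_j)\) and use~\(1 = \sum_{k \in S_i}p_i\) in the second term. On the event~\(a_i(t)=1\) we get~\(\sum_j y_{ij}|\Delta_j| \leq \sum_{k \in S}\beta_{ik},\) where
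\[\beta_{ik} := p_i\ind(k \in S_i)(1-a_k) + \sum_j y_{ij}\big|p_i\ind(k \in S_i) - p_ka_k\ind(j \in S_k)\big|.\]
Here and below, terms containing~\(p_k\) are absent if~\(k \notin B.\) Let~\(\overline{\beta}_{ik} := \int_0^\infty(1+c_it)\E(a_i\beta_{ik})\,dt.\)

If~\(k \not\approx i,\) then~\(\beta_{ik} \leq 3p_i\ind(k \in S_i) + p_ka_k\big(\ind(i \in S_k) + p_i\#(S_i \cap S_k)\big).\) Since~\(\int_0^\infty(1+c_it)e^{-ut}dt \leq 2/u\) for~\(u \geq c_i,\) we obtain
\[\overline{\beta}_{ik} \leq 6p_i^2\ind(k \in S_i) + 2p_k^2\ind(i \in S_k) + 2p_ip_kJ(i,k).\]

If~\(k \approx i,\) the absolute value in~\(\beta_{ik}\) is at most~\(|p_i-p_k| + p_k(1-a_k) + p_k\ind(j \notin S_k).\) Using~\(|p_i-p_k| \leq p_ip_kd_{ik},\) \(p_k \leq 2p_i\) and~\(i \in S_k,\) we get~\(\beta_{ik} \leq 5p_i(1-a_k) + 6p_i^2d_{ik}.\) Since~\(\E a_i(t)(1-a_k(t)) \leq d_{ik}te^{-c_it},\) this yields~\(\overline{\beta}_{ik} \leq 27p_i^3d_{ik}.\) Summing over~\(i\) and~\(k\) and applying~(\ref{defect}) completes the proof.\qed

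The last lemma controls additive functionals of the jumps. Define
\[\lambda_i := \sum_j y_{ij}\int_0^\infty \E\big(a_i(t)Y_j(t)\big)\,dt \quad\text{and}\quad \Lambda_l(t) := \sum_{i \in B_t[l]}\lambda_i.\]
For every~\(D \subseteq B\) we have
\begin{equation}\label{lam}
\sigma^2(D) \leq \av{Y^DY} = \sum_{i \in D}\lambda_i.
\end{equation}

\begin{Lemma}\label{lem_comp}
Let~\(\kappa : \mathbb{R} \to \mathbb{C}\) be continuously differentiable with~\(\kappa(0)=0\) and~\(|\kappa'(x)| \leq 2|x|.\) Then~\(K := \sum_j\int_0^\infty\kappa(\Delta_j(t))\,dt\) satisfies
\[|\partial_lK(t)| \leq 3\Lambda_l(t) \quad\text{and}\quad \av{|\partial K|} \lesssim \sigma^2.\]
\end{Lemma}
\emph{Proof of Lemma~\ref{lem_comp}}: If~\(D\) is the alive set just before time~\(t,\) the Markov property gives~\(\partial_lK(t) = \av{\kappa(\Delta^D - \Delta^{D[l]})} - \av{\kappa(\Delta^D)},\) where~\(D\) is held fixed in the brackets. Since~\(|\kappa(x-z)-\kappa(x)| \leq z^2+2|x||z|,\) we have
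\begin{equation}\label{dk}
|\partial_lK(t)| \leq \sigma^2(D[l]) + 2\av{Y^{D[l]}|\Delta^D|}.
\end{equation}
The first claim now follows from~(\ref{lam}), because~\(|\Delta^D| \leq Y.\)

For the second claim, put~\(D = B_t\) in~(\ref{dk}), sum over~\(l,\) integrate over~\(t\) and take expectations. The first term gives
\[\sum_{i,k}J(i,k)\gamma_{ik} = \sigma^2 - \sum_{i,k}(1-J(i,k))\gamma_{ik} \leq \sigma^2 + 2\sum_{i \in B}\sum_{k \in S_i \cap B}p_i^2(1-J(i,k)),\]
by~(\ref{cov}). As~\(1-J(i,k) \leq \min(1,p_id_{ik}),\) this is~\(\lesssim \sigma^2\) by~(\ref{defect}). By the Markov property, the second term gives
\[2\sum_{i \in B}c_i\sum_j y_{ij}\int_0^\infty\!\!\int_t^\infty \E\big(a_i(v)|\Delta_j(v)|\big)\,dv\,dt,\]
which is~\(\lesssim \sigma^2\) by Fubini's theorem and Lemma~\ref{lem_cancel}.\qed

\emph{Proof of Theorem~\ref{thm_rate}}: Stein's method bounds~\(d_W\) by the supremum of~\(|\E(Wf(W)-f'(W))|\) over functions~\(f\) whose derivative is~\(2\)-Lipschitz (Chen, Goldstein and Shao (2011), Lemma~2.4). We show that if~\(f'\) is~\(1\)-Lipschitz, then
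\begin{equation}\label{stein}
|\cov(R,f(R)) - \sigma^2\E f'(R)| \lesssim \sigma^2+\av{|\Delta|^3}.
\end{equation}
After rescaling, this gives~\(d_W \lesssim \sigma^{-3}(\sigma^2+\av{|\Delta|^3}).\) That proves the theorem, since~\(|\Delta|^3 \leq 6\Delta^2+8(G-e)_+^3\) by~(\ref{basic}) and~\(\av{(G-e)_+^3} \leq e^3\av{(g-1)_+^3}\) by Lemma~\ref{lem_load}.

Suppose that just before time~\(t\) there have been~\(r\) records and the alive set is~\(D.\) Using fresh clocks, put~\(\zeta := \ind(l \in D) - R(D[l]).\) Then
\[\partial_lf(R)(t) = \E\big(f(r+R(D)+\zeta) - f(r+R(D))\big),\]
where~\(\E\zeta = \Delta_l,\) \(\E|\zeta| \leq Y_l\) and~\(\E\zeta^2 \leq \Delta_l^2+\Lambda_l\) by~(\ref{lam}). The same formula for~\(f'\) shows that~\(|\partial f'(R)| \leq Y.\) Applying this last bound to the scheme restricted to~\(D\) and using~(\ref{iso}), we get
\[|\cov(\zeta,f'(r+R(D)))| \leq \av{Y^{D[l]}Y^D} \leq \Lambda_l.\]
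Taylor's formula therefore gives
\[\big|\partial_lf(R)(t) - \Delta_l(t)\E(f'(R)|{\cal F}_t)\big| \leq \tfrac12\Delta_l^2(t)+\tfrac32\Lambda_l(t).\]
Let~\(Q := \sum_l\int_0^\infty\Delta_l^2(t)\,dt,\) so that~\(\E Q = \sigma^2.\) By~(\ref{iso}),
\[|\cov(R,f(R)) - \E Qf'(R)| \leq \tfrac12\av{|\Delta|^3}+\tfrac32\av{\Lambda|\Delta|}.\]
By~(\ref{iso}),~(\ref{basic}) and Lemma~\ref{lem_comp},
\[|\cov(Q,f'(R))| \leq \av{|\partial Q|(2+|\Delta|)} \lesssim \sigma^2+\av{\Lambda|\Delta|}.\]

It remains to bound~\(\av{\Lambda|\Delta|}.\) Define~\(\lambda_i'\) like~\(\lambda_i,\) with~\(|\Delta_j|\) in place of~\(Y_j.\) Since~\(\sum_jy_{ij}\int_0^\infty\E a_i(t)\,dt = 2p_i,\) we have~\(\lambda_i \leq 4p_i+\lambda_i',\) and the Cauchy--Schwarz inequality gives~\(\sum_ic_i(\lambda_i')^2 \leq 2\av{Y\Delta^2}.\) Hence
\[\av{\Lambda|\Delta|} \leq \sum_ic_i\lambda_i\lambda_i' \leq 4\sum_i\lambda_i'+2\av{Y\Delta^2} \lesssim \sigma^2+\av{|\Delta|^3},\]
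by Lemma~\ref{lem_cancel} and~(\ref{basic}). This proves~(\ref{stein}).\qed

\emph{Proof of Corollary~\ref{cor}}: In an ordered scheme no~\(j \in {\cal C}(i)\) satisfies~\(j \sim i.\) So~\(\Sigma_1 = \sum_ip_i(1-p_i) \geq \mu/2\) and~(\ref{sig1}) gives~\(\sigma^2 \geq \mu/16.\) By H\"older's inequality,
\[g_j^3(t) \leq \Big(\sum_{i \in B[j]}p_i(c_it)^{1/4}e^{-c_it}\Big)^2\sum_{i \in B[j]}p_i(c_it)^{-1/2}e^{-c_it}.\]
The indices~\(i \in B[j]\) with~\(2^r \leq c_i<2^{r+1}\) have~\(\sum p_i \leq 2M,\) so the first sum is~\(\lesssim M\) uniformly in~\(t.\) The second sum, integrated over~\(t\) and summed over~\(j,\) equals~\(\sqrt{\pi}\mu.\) Thus~\(\av{g^3} \lesssim M^2\mu,\) and the result follows from~(\ref{rate}).\qed

\section{Proof of Theorem~\ref{thm_lf}}\label{pf_lf}
For real~\(\theta\) let~\(\kappa_\theta(x) := e^{\im\theta x}-1-\im\theta x,\) where~\(\im = \sqrt{-1},\) and note that~\(|\kappa_\theta'(x)| \leq \theta^2|x|.\) We state the next lemma for a general scale because it is needed again in Section~\ref{pf_lim}.

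\begin{Lemma}\label{lem_cf}
Suppose~\(s \to \infty,\) \(\sigma = O(s)\) and~(\ref{neg}) holds. Then for all real~\(\theta\) and all~\(\epsilon>0,\)
\begin{equation}\label{cf}
\E e^{\im\theta(R-\mu)/s} - \exp\av{\kappa_\theta(\Delta/s)} \longrightarrow 0
\end{equation}
and
\begin{equation}\label{jumps}
\av{\ind(|\Delta+g|>\epsilon s)} \longrightarrow 0.
\end{equation}
\end{Lemma}
\emph{Proof of Lemma~\ref{lem_cf}}: We first reduce to the case
\begin{equation}\label{h_small}
H := \max_{i \in B}c_i\lambda_i = o(s).
\end{equation}
Let~\(0<\delta<1/2.\) Suppose that~\(\mu(\{i : c_i\lambda_i>\delta s\}) \geq \delta s\) along a subsequence, and choose a subset~\(D\) of this set with~\(\delta s \leq \mu(D) \leq s.\) By~(\ref{lam}),~(\ref{basic}),~(\ref{moments}) and the Cauchy--Schwarz inequality,
\[\delta^2s^2 \leq \av{Y^DY} \leq 4\mu(D)+\sigma\av{(Y^D)^2}^{1/2} \leq 4s+\sigma\sqrt{2s+2V(D)}.\]
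The right side is~\(o(s^2)\) by~(\ref{neg}), a contradiction. So if~\(\delta \to 0\) slowly enough, the set~\(B^* := \{i : c_i\lambda_i>\delta s\}\) has~\(\mu(B^*) = o(s).\)

By~(\ref{var_v}), both~\(\sigma^2(B^*)\) and~\(V(B^*)\) are then~\(o(s^2).\) Removing~\(B^*\) from~\(B\) therefore changes~\((R-\mu)/s\) by~\(o(1)\) in~\(L^2.\) It changes each of~\(\Delta/s\) and~\(g/s\) by a term~\(\phi\) with~\(\av{\phi^2} \to 0.\) Such changes affect neither~(\ref{cf}) nor the validity of~(\ref{jumps}) for all~\(\epsilon.\) The removal preserves~\(\sigma = O(s)\) and does not increase any~\(\lambda_i.\) We may thus assume~(\ref{h_small}).

\emph{Proof of~(\ref{cf})}: Let~\(K_t := \sum_j\int_0^t\kappa_\theta(\Delta_j(v)/s)\,dv\) and~\(K := K_\infty.\) Since~\(\Lambda \leq HG,\) Lemma~\ref{lem_comp} gives
\[|\partial K| \lesssim \theta^2s^{-2}HG \quad\text{and}\quad \av{|\partial K|} \lesssim \theta^2s^{-2}\sigma^2.\]
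We treat the cases~\(G \leq 2\) and~\(G>2\) separately, noting that~\(\av{G^2\ind(G>2)} \leq 4\sigma^2\) by Lemma~\ref{lem_load}. This gives
\begin{equation}\label{conc}
\E|K-\E K|^2 = \av{|\partial K|^2} \lesssim \theta^4s^{-4}(H+H^2)\sigma^2 \longrightarrow 0.
\end{equation}

By It\^o's formula,~\({\cal E}_t := \exp\big(\im\theta(\E(R|{\cal F}_t)-\mu)/s-K_t\big)\) is a local martingale. Choose a constant~\(C_0\) with~\(|\E K| \leq \theta^2\sigma^2/(2s^2) \leq C_0.\) Let~\(\tau\) be the time at which the continuous nondecreasing process~\(-\operatorname{Re}K_t\) reaches~\(C_0+1.\) The process~\({\cal E}\) stopped at~\(\tau\) is bounded by~\(e^{C_0+1},\) so~\(\E{\cal E}_\tau = 1.\) By~(\ref{conc}),~\(\Prob(\tau<\infty) \to 0\) and~\({\cal E}_\tau-\exp(\im\theta(R-\mu)/s-\E K) \to 0\) in probability. Bounded convergence proves~(\ref{cf}).

\emph{Proof of~(\ref{jumps})}: By~(\ref{basic}) it suffices to show that~\(\av{\ind(|G-g|>\epsilon s)} \to 0\) for all~\(\epsilon>0.\) The definition of~\(\lambda_i\) gives~\(\sum_kp_kJ(i,k) \leq c_i\lambda_i \leq H.\) Also
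\[\cov(a_i(t),a_k(t)) \leq t\,\#(S_i \cap S_k)e^{-u_{ik}t} \leq J(i,k)e^{-u_{ik}t/2} \leq J(i,k)e^{-c_it/2}.\]
Therefore~\(\operatorname{var}G_j(t) \leq Hg_j(t/2).\)

Fix~\(x>0\) and put~\(\delta = \epsilon e^{-x}/2.\) Since~\(g_j\) is decreasing, Chebyshev's inequality and Lemma~\ref{lem_load} give, for large~\(n,\)
\[\av{\ind(|G-g|>\epsilon s,\ g>\delta s)} \leq \frac{2H\av{g\ind(g>\delta s)}}{\epsilon^2s^2} \leq \frac{8H\sigma^2}{\epsilon^2\delta s^3} \longrightarrow 0.\]
If instead~\(g_j(t) \leq \delta s,\) then~\(\ell_j(x/t) \leq \epsilon s/2\) by~(\ref{ell}). With~\(\chi(z) = (z-\epsilon s/2)_+^2,\) the first inequality in~(\ref{sandwich}) then gives
\[\Prob(|G_j(t)-g_j(t)|>\epsilon s) \leq \Prob(G_j(t)>\epsilon s) \leq \frac{4}{\epsilon^2s^2}\E\big(\chi(\ell_j(\xi/t))\ind(\xi>x)\big).\]
For large~\(n\) we have~\(\av{\chi(eg)} \leq e^2\av{(g-1)_+^2} \leq e^2\sigma^2.\) By~(\ref{scale}), these pairs~\((j,t)\) thus contribute at most~\(4e^2(x+1)e^{-x}\sigma^2/(\epsilon s)^2.\) Letting~\(n \to \infty\) and then~\(x \to \infty\) proves~(\ref{jumps}).\qed

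\emph{Proof of the equivalences in Theorem~\ref{thm_lf}}: For~\(z,a \geq 0\) we have~\(z^2\ind(z>2a) \leq 4(z-a)_+^2 \leq 4z^2\ind(z>a).\) By~(\ref{sandwich}),~(\ref{basic}) and~\(\sigma \to \infty,\) condition~\((i)\) is therefore equivalent to each of
\begin{equation}\label{lind2}
\av{G^2\ind(G>\epsilon\sigma)} = o(\sigma^2) \quad\text{for all } \epsilon>0
\end{equation}
and
\begin{equation}\label{lind3}
\av{\Delta^2\ind(|\Delta|>\epsilon\sigma)} = o(\sigma^2) \quad\text{for all } \epsilon>0.
\end{equation}

Assume~\((i).\) If~\(\mu(D) \leq \sigma,\) then~(\ref{moments}) gives~\(V(D) \leq \epsilon\sigma^2+\av{G^2\ind(G>\epsilon\sigma)}.\) So~(\ref{neg}) holds with~\(s=\sigma,\) by~(\ref{lind2}). Since~\(|\kappa_\theta(x)+\theta^2x^2/2| \leq \min(|\theta x|^3,\theta^2x^2),\) relations~(\ref{var_mart}) and~(\ref{lind3}) show that~\(\av{\kappa_\theta(\Delta/\sigma)} \to -\theta^2/2.\) Now~(\ref{cf}) gives~\((ii).\)

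Assume~\((ii).\) Taking absolute values in~(\ref{cf}) with~\(\theta=1\) gives~\(\av{1-\cos(\Delta/\sigma)} \to 1/2.\) Hence~\(\av{w(\Delta/\sigma)} \to 0,\) where~\(w(x) = x^2/2-1+\cos x \geq 0.\) The ratio~\(w(x)/x^2\) is bounded away from zero on~\(|x|>\epsilon,\) so~(\ref{lind3}) and~\((i)\) follow.

Loads only decrease when~\(B\) is replaced by a subset. So~\((i)\) passes to every sequence~\(D\) as in~\((iii),\) and therefore~\((i)\) implies~\((iii).\)

Finally assume~\((iii).\) If~(\ref{neg}) fails for~\(s=\sigma,\) then along a subsequence there are sets~\(D\) with~\(\mu(D) \leq \sigma\) and~\(\sigma(D) \geq \delta\sigma,\) for a fixed~\(\delta>0.\) Take~\(D=B\) outside the subsequence. Along the subsequence~\((R(D)-\mu(D))/\sigma(D) \geq -1/\delta,\) which rules out a normal limit. Hence~\((iii)\) implies~\((ii).\)\qed

\emph{Proof of the last assertion of Theorem~\ref{thm_lf}}: We construct schemes in which~\(W\) is close to a normally distributed function of a single exponential variable. Let~\(\Phi\) be the standard normal distribution function and let~\(\varphi(t) := \Phi^{-1}(1-e^{-t}),\) so that~\(\varphi(\xi)\) is standard normal. Then~\(\varphi' = m \circ \varphi,\) where
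\[m(x) = \frac{1-\Phi(x)}{\Phi'(x)} = \int_0^\infty e^{-xv-v^2/2}\,dv\]
is completely monotone on the whole real line. Products and negative derivatives of completely monotone functions are completely monotone. Hence the functions~\(m_0 = m\) and~\(m_{r+1} = -mm_r'\) are all nonnegative. Since~\((-1)^r\varphi^{(r+1)} = m_r \circ \varphi,\) the function~\(\varphi'\) is completely monotone, and it vanishes at infinity. By Bernstein's theorem there is a measure~\(\omega\) on~\((0,\infty)\) with
\[\varphi(t) = \varphi(1)+\int\frac{e^{-z}-e^{-zt}}{z}\,\omega(dz).\]
The integrand has the sign of~\(t-1,\) so dominated convergence allows us to restrict~\(\omega\) to large compact intervals. We then replace it by point masses~\(w_rz_r\) at the points~\(z_r\) of a fine rational grid. This gives finite sums~\(\varphi_n(t) = \sum_rw_r(1-e^{-z_rt}),\) with~\(w_r \geq 0,\) such that~\(\varphi_n(\xi)-\E\varphi_n(\xi) \to \varphi(\xi)\) in~\(L^2.\)

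For fixed~\(n\) write~\(z_r = q_r/d\) with positive integers~\(q_r\) and~\(d,\) and let~\(x\) be large. For each~\(r\) put~\(\lfloor xw_rq_r\rfloor\) indices into~\(B.\) Compare each of them with~\(X_1,\ldots,X_d\) and with~\(q_r-1\) earlier variables used nowhere else; none of these comparison variables is indexed by~\(B.\) Given~\(\xi := d\min_{j \leq d}T_j,\) the record events are independent with probabilities~\((1-e^{-z_r\xi})/q_r.\) So~\(R/x \to \varphi_n(\xi)\) in~\(L^2\) as~\(x \to \infty.\) If~\(x\) grows fast enough with~\(n,\) then~\(\sigma/x \to 1\) and~\(W\) converges to~\(N(0,1).\)

Choose~\(z_0\) with~\(\omega((0,z_0))>0.\) For large~\(n,\) the indices with~\(z_r \leq z_0\) have total mean at least a fixed positive multiple of~\(x,\) and any two of them have~\(J \geq 1/(1+2z_0).\) They therefore contain a set~\(D\) with~\(\mu(D) \leq \sigma\) and~\(V(D)\) of order~\(\sigma^2.\) Thus~(\ref{neg}) fails, and so does~\((i).\)\qed

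\section{Proof of Theorem~\ref{thm_lim}}\label{pf_lim}
Now~\(\sigma\) may be much larger than~\(s.\) We first show that very large loads are rare. We then delete the comparisons responsible for them and apply Lemma~\ref{lem_cf} to the scheme that remains.

\begin{Lemma}\label{lem_tight}
If~\(s \to \infty\) and~\((R-b)/s\) is tight, then~\(\lim_{L \to \infty}\limsup_{n}\Psi(L) = 0.\)
\end{Lemma}
\emph{Proof of Lemma~\ref{lem_tight}}: Assume~\(Ls \geq 10.\) Call a ring of~\(j\) at time~\(t\) \emph{big} if~\(G_j(t-)>Ls,\) and let~\(q\) be the probability that a big ring ever occurs. Let~\(I_j(t)\) be the indicator that~\(G_j(t-)>Ls\) and that there is no big ring before~\(t.\) Then~\(\Theta_t := \sum_j\int_0^tI_j(v)\,dv\) is the compensator of the first big ring. Therefore~\(\av{I} = q\) and~\(\E(\Theta_\infty-\Theta_t|{\cal F}_t) \leq 1,\) and so
\[\E\Theta_\infty^2 = 2\E\int_0^\infty(\Theta_\infty-\Theta_t)\,d\Theta_t \leq 2.\]

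Let~\(R^{j,t}\) be the number of records when an extra ring of~\(j\) is inserted at time~\(t,\) and put~\(\alpha := \Prob(|R-b|>Ls/5).\) The Mecke formula (Last and Penrose (2017), Theorem~4.1) says that an expected sum over the points of a Poisson process equals the corresponding integral with an extra point inserted. The insertion does not change~\(I_j(t),\) so
\[\av{I_j(t)\ind(|R^{j,t}-b|>Ls/5)} = \Prob(|R-b|>Ls/5,\text{ a big ring occurs}) \leq \alpha.\]
By the Cauchy--Schwarz inequality,~\(\av{I\,\ind(|R-b|>Ls/5)} \leq \sqrt{2\alpha}.\)

On the other hand,~\(R-R^{j,t}+a_j(t)\) is the number of records among the indices in~\(B_t[j].\) Given~\({\cal F}_t\) with~\(I_j(t)=1,\) this number has mean~\(G_j(t)\) and, by~(\ref{var_v}), second moment at most~\(3G_j^2(t).\) By the Paley--Zygmund inequality it exceeds~\(Ls/2\) with conditional probability at least~\(1/12.\) In that case~\(R-R^{j,t}>2Ls/5,\) so one of~\(R\) and~\(R^{j,t}\) is further than~\(Ls/5\) from~\(b.\) Hence
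\begin{equation}\label{q_small}
q \leq 12\big(\alpha+\sqrt{2\alpha}\big).
\end{equation}

To pass from~\(q\) to~\(\Psi,\) fix~\((j,t)\) with~\(g_j(t)>16Ls\) and write
\[G_j(t)-g_j(t) = -\sum_l\int_0^t\delta_l(v)\,(d\Pi_l(v)-dv), \qquad \delta_l(v) := \sum_{i \in B_{v-}:\ j,l \in S_i}p_ie^{-c_i(t-v)}.\]
Split the right side according to whether~\(G_l(v-)>Ls\) or not. The first part is nonnegative if no big ring occurs. For the second part, the Cauchy--Schwarz inequality gives
\[\delta_l^2(v) \leq G_l(v-)\sum_{i \in B_{v-}:\ j,l \in S_i}p_ie^{-2c_i(t-v)}.\]
So the second part has mean zero and variance at most
\[Ls\sum_{i \in B[j]}\int_0^te^{-c_iv}e^{-2c_i(t-v)}\,dv \leq Ls\,g_j(t).\]
It is therefore below~\(-g_j(t)/2\) with probability at most~\(1/4.\) It follows that~\(\E I_j(t) \geq 3/4-q.\) Integrating over these pairs~\((j,t)\) gives~\((3/4-q)\Psi(16L) \leq q.\) The lemma follows from~(\ref{q_small}) and tightness.\qed

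\emph{Proof of Theorem~\ref{thm_lim}\((a)\)}: Fix a large integer~\(L.\) Let~\(m_j\) be the least integer with~\(\ell_j(m_j)>Ls,\) and let~\(m_j = \infty\) if there is none. Form the \emph{pruned scheme} by deleting~\(j\) from~\({\cal C}(i)\) whenever~\(c_i \geq m_j.\) Its quantities are marked by a prime. Put
\[\tilde g_j(t) := \sum_{i \in B[j]:\ c_i \geq m_j}p_ie^{-c_it}, \qquad \eta := \sum_j\frac{1}{m_j}, \qquad \rho := \av{\min(\tilde g/s,1)}.\]

By~(\ref{ell}),~\(\eta \leq \Psi(L/e).\) For~\(M \geq 1\) let~\(t_j := \operatorname{Leb}\{t>0 : g_j(t)>Ms\}.\) For~\(t \geq t_j\) we have~\(\tilde g_j(t) \leq Mse^{-m_j(t-t_j)},\) and so~\(\rho \leq \Psi(M)+(1+\log M)\eta.\) Letting~\(L \to \infty\) and then~\(M \to \infty,\) we get from Lemma~\ref{lem_tight} that
\begin{equation}\label{small}
\lim_{L \to \infty}\limsup_n\,(\eta+\rho) = 0.
\end{equation}
From now on~\(L\) and~\(n\) are so large that~\(\eta+\rho \leq 1/8.\)

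At most~\(\eta c_i\) elements are deleted from~\({\cal C}(i),\) because each of them contributes at least~\(1/c_i\) to~\(\eta.\) Thus~\((1-\eta)c_i \leq c_i' \leq c_i,\) and consequently
\begin{equation}\label{g_prune}
g_j(t)-\tilde g_j(t) \leq g_j'(t) \leq \frac{g_j((1-\eta)t)}{1-\eta} \quad\text{and}\quad g_j'(t) \leq 2Ls+1.
\end{equation}
Moreover~\(\mu(D) \leq \mu'(D)\) and~\(V'(D) \leq 16V(D),\) so the pruned schemes satisfy~(\ref{neg}).

We next compare the numbers of records. We have~\(0 \leq R'-R \leq \sum_jN_j,\) where~\(N_j\) counts the indices~\(i\) such that~\(j\) was deleted from~\({\cal C}(i),\) \(A_i'\) occurs and~\(T_j<T_i.\) Given~\(T_j=t,\) an index that lost~\(j\) is counted with probability~\(p_i'e^{-c_i't} \leq 2p_ie^{-c_it/2}.\) By subadditivity and concavity of~\(\min(\cdot,1),\)
\begin{equation}\label{close}
\E\min\Big(\frac{R'-R}{s},1\Big) \leq \sum_j\int_0^\infty\min\Big(\frac{2\tilde g_j(t/2)}{s},1\Big)\,dt \leq 4\rho.
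\end{equation}
By tightness, there is then a constant~\(C_1\) with~\(\Prob(|R'-b| \leq C_1s) \geq 1/4\) for all large~\(n.\)

This forces~\(\sigma' = O(s).\) Indeed, if~\(\sigma'/s \to \infty\) along a subsequence, then the last bound in~(\ref{g_prune}) gives~(\ref{lind}) for the pruned schemes. Theorem~\ref{thm_lf} would then give~\(\Prob(|R'-b| \leq C_1s) \to 0.\) By Chebyshev's inequality we also get~\(\mu'-b = O(s).\)

Lemma~\ref{lem_cf} now applies to the pruned schemes. The measures
\[\Gamma(\cdot) := \av{(\Delta'/s)^2\,\ind(\Delta'/s \in \cdot\,)}\]
have bounded total mass and are supported on~\((-\infty,1/s].\) Given any subsequence, choose a further one along which, for every large integer~\(L,\) the numbers~\((\mu'-b)/s\) converge and~\(\Gamma\) converges vaguely to some~\(\Gamma_L.\) The function~\(\kappa_\theta(x)/x^2\) extends continuously to~\(0\) and vanishes at infinity. So by~(\ref{cf}),~\((R'-b)/s\) converges to an infinitely divisible variable~\(Z_L\) with L\'evy measure~\(\nu_L(dx) = x^{-2}\Gamma_L(dx)\) on~\((-\infty,0).\) By~(\ref{jumps}),
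\begin{equation}\label{psi_prune}
\Psi'(x) \longrightarrow \nu_L((-\infty,-x)) \quad\text{whenever } x>0 \text{ and } \nu_L(\{-x\})=0.
\end{equation}

By~(\ref{small}) and~(\ref{close}),~\(Z_L\) converges in distribution to~\(Z\) as~\(L \to \infty.\) A weak limit of infinitely divisible laws is infinitely divisible, and the L\'evy measures converge on bounded continuous functions vanishing near~\(0\) (Sato (1999), Theorem~8.7). Hence the L\'evy measure~\(\nu\) of~\(Z\) is carried by~\((-\infty,0),\) and the tails of~\(\nu_L\) converge to that of~\(\nu\) at its continuity points. For~\(0<\epsilon<1,\) relation~(\ref{g_prune}) gives
\[\Psi(x+\epsilon)-\frac{\rho}{\epsilon} \leq \Psi'(x) \leq \frac{\Psi((1-\eta)x)}{1-\eta}.\]
Let~\(n \to \infty,\) then~\(L \to \infty\) and then~\(\epsilon \to 0.\) Using~(\ref{small}),~(\ref{psi_prune}) and the monotonicity of~\(\Psi,\) we obtain~(\ref{levy}) at all~\(x\) with~\(\nu(\{-x\})=0.\) The initial subsequence was arbitrary, so this holds along the whole sequence.

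It remains to prove self-decomposability. As a positive combination of decreasing exponentials,~\(g_j\) extends to a function on~\(\mathbb{R}\) whose logarithm is convex, strictly decreasing and onto~\(\mathbb{R}.\) The inverse of~\(\log g_j\) is then convex, and
\[\Psi(e^y) = \sum_j\big((\log g_j)^{-1}(y+\log s)\big)_+\]
is convex in~\(y.\) The right continuous function~\(y \mapsto \nu((-\infty,-e^y))\) is the limit of these outside a countable set, so it is convex too. In particular it is continuous, and~(\ref{levy}) holds for all~\(x>0.\) Being convex and tending to zero at~\(+\infty,\) it equals~\(\int_y^\infty k(e^v)\,dv\) for a nonincreasing~\(k \geq 0.\) This is~(\ref{class_l}).\qed

\emph{Proof of Theorem~\ref{thm_lim}\((b)\)}: Fix~\(a,\beta>0\) and let~\(s = n^2.\) A \emph{star} consists of a central variable and~\(\lfloor asn\rfloor\) indices of~\(B.\) Each of these is compared with the central variable and with~\(n-1\) variables used nowhere else. The comparison variables come first in the order and are not indexed by~\(B.\)

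Take~\(\lfloor\beta n\rfloor\) disjoint stars, and let~\(U_l\) be the value of~\(F\) at the central variable of the~\(l^{th}\) star. Given~\(\{U_l\},\) the record events are independent, with probability~\((1-U_l^n)/n\) in the~\(l^{th}\) star. The conditional variance of~\(R\) is at most~\(a\beta sn = o(s^2).\) So for a suitable~\(b,\) the variable~\((R-b)/s\) has the same limit as~\(-a\sum_lU_l^n.\) The characteristic function of the latter is
\[\Big(1+\frac1n\int_0^1(e^{-\im\theta ax}-1)x^{1/n-1}\,dx\Big)^{\lfloor\beta n\rfloor} \longrightarrow \exp\Big(\beta\int_0^a(e^{-\im\theta x}-1)\frac{dx}{x}\Big).\]
This is the reflected Dickman law, with~\(k = \beta\ind_{(0,a)}\) in~(\ref{class_l}). Similarly,~\(\lfloor4vs^2\rfloor\) disjoint comparisons between two variables give the limit~\(N(0,v).\)

In a disjoint union of finitely many such schemes we have~\(\max_i\sum_kp_kJ(i,k) = O(n) = o(s),\) so~(\ref{neg}) holds. Since~\(b\) is free, we obtain every law in~\({\cal L}^-\) whose function~\(k\) is a finite sum of terms~\(\beta\ind_{(0,a)}.\) A general~\(k\) is almost everywhere an increasing limit of such sums. By dominated convergence in the L\'evy--Khintchine formula, these laws are weakly dense in~\({\cal L}^-.\) A diagonal choice of schemes, along which~\(s \to \infty\) and~(\ref{neg}) holds, completes the proof.\qed

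\end{document}
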